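# A direct proof of the corrected Li–Li sensitivity theorem for parametric weak vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li (2011) stated that the solution mapping of a parametric weak vector equilibrium problem is proto-differentiable, with derivative given by the linearized problem. They work in finite dimensions with a compact, Lipschitz, semi-differentiable constraint mapping, under differentiability, nondegeneracy, domination and Robinson regularity assumptions. We give a short self-contained proof which does not differentiate the gap function. Two conditions used tacitly in the original argument are made explicit: continuity of the bifunction, and proto-differentiability of the constraint mapping at the active points. Examples show that the statement is false without either of them. Several of the original assumptions are dropped, and the conclusion is strengthened to semi-differentiability.

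*Keywords:* Parametric weak vector equilibrium problem; Sensitivity analysis; Contingent derivative; Adjacent derivative; Robinson metric regularity

## 1. Introduction

This paper concerns the parametric weak vector equilibrium problem (for short, PWVEP), whose solution mapping is

$$S(p):=\{x\in K(p)\mid f(x,y,p)\notin-\operatorname{int}C,\ \forall y\in K(p)\}.$$

Here $X$, $\Lambda$ and $Z$ are normed spaces, $X$ is finite dimensional, $f:X\times X\times\Lambda\to Z$ and $K:\Lambda\rightrightarrows X$. The cone $C\subset Z$ is closed, convex and pointed, and $\operatorname{int}C\ne\emptyset$. We fix $\hat x\in S(\hat p)$ and call

$$\Omega:=\{\bar y\in K(\hat p)\mid f(\hat x,\bar y,\hat p)=0\}$$

the set of active points. With $D$ denoting the contingent derivative, the linearized problem has the solution mapping

$$L(p):=\{x\in DK(\hat p,\hat x)(p)\mid \nabla f(\hat x,\bar y,\hat p)(x,y,p)\notin-\operatorname{int}C,\ \forall\bar y\in\Omega,\ \forall y\in DK(\hat p,\bar y)(p)\}.$$

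Contingent derivatives of optimal value mappings in vector optimization were studied by Tanino [9] and by Kuk et al. [5]. Building on this work, Li and Li [6, Theorem 3.1] gave conditions for $S$ to be proto-differentiable with $DS(\hat p,\hat x)=L$. Later, Anh [1] treated second-order sensitivity of equilibrium problems through derivatives of weak perturbation maps, and Bao et al. [4] used quasi-contingent derivatives. Uderzo [10] approximated the contingent cone to the solution set of a strong vector equilibrium problem without parameters, by estimating a residual in an error bound. Recently, Bao and Cao [3] used an error bound to pass from second-order derivatives of efficient values to those of efficient solutions.

The only proof of the theorem of [6] known to us is the original one. It is based on the mappings

$$G(p,x):=f(x,K(p),p)\cup\{0\},\qquad V(p,x):=\{z\in G(p,x)\mid (G(p,x)-z)\cap(-\operatorname{int}C)=\emptyset\},$$

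of which $V$ is a set-valued gap function. That proof computes $DG$ and $D(G+C)$, identifies $DV$ with the weakly minimal points of $DG$ by means of results from [5,7], and then applies an implicit multifunction theorem.

Our proof needs none of these derivatives. We follow a single element of $V(p,x)$, one which dominates $0$, and show by a compactness argument that it vanishes to first order along every direction in $L$. The reverse inclusion is a passage to the limit in the definition of $S$. No result from the literature is invoked.

The printed statement in [6] needs a correction, because its proof uses two conditions that are not among its hypotheses. These are (T1) and (T2) below: continuity of $f$, and proto-differentiability of $K$ at the active points. We prove the theorem with these two conditions and show that it is false if either is omitted. Without (T2), we still obtain the formula for the adjacent derivative.

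In Section 2, we list the assumptions and prove two propositions. In Section 3, we deduce the theorem, compare its hypotheses with those of [6], and give the counterexamples.

## 2. Two first-order estimates

Relations involving sequences are required only for large $n$. Let $F$ be a set-valued mapping between normed spaces and let $\hat v\in F(\hat u)$.

**Definition 2.1.** (See [2,6,8].) We say that $(u,v)$ is *realized along* a sequence $t_n\downarrow0$ if there exist $(u_n,v_n)\to(u,v)$ with

$$\hat v+t_nv_n\in F(\hat u+t_nu_n).\tag{1}$$

The *contingent derivative* $DF(\hat u,\hat v)(u)$ consists of all $v$ such that $(u,v)$ is realized along some $t_n\downarrow0$. The *adjacent derivative* $D^\flat F(\hat u,\hat v)(u)$ consists of all $v$ such that $(u,v)$ is realized along every $t_n\downarrow0$. If the two derivatives coincide, $F$ is *proto-differentiable* at $(\hat u,\hat v)$. It is *semi-differentiable* there if, for all $v\in DF(\hat u,\hat v)(u)$, $t_n\downarrow0$ and $u_n\to u$, some $v_n\to v$ satisfies (1).

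Semi-differentiability implies proto-differentiability, and the graph of $DF(\hat u,\hat v)$ is a cone. We use the following assumptions. All of them follow from the printed hypotheses of [6, Theorem 3.1], as Remark 3.1 verifies.

**(A1)** The graph $\operatorname{gph}K$ is compact, and $f$ is Fréchet differentiable at $(\hat x,\bar y,\hat p)$ for each $\bar y\in\Omega$.

**(A2)** If $\bar y\in\Omega$, $y\in DK(\hat p,\bar y)(0)$ and $\nabla_yf(\hat x,\bar y,\hat p)(y)\in-C$, then $y=0$.

**(A3)** There is a closed cone $\tilde C\subset\operatorname{int}C\cup\{0\}$ such that $V(p,x)\cap(-\tilde C)\ne\emptyset$ for all $(p,x)\in\operatorname{gph}K$ near $(\hat p,\hat x)$.

**(A4)** $S$ is Robinson metrically regular along with $K$: there are $\mu,\gamma>0$ such that

$$d(x,S(p))\le\mu\, d(0,V(p,x))$$

for all $(p,x)\in\operatorname{gph}K$ near $(\hat p,\hat x)$ with $d(0,V(p,x))<\gamma$.

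**(A5)** $K$ is semi-differentiable at $(\hat p,\hat x)$ and Lipschitz around $\hat p$. The latter means that, for some $c>0$, one has $K(p')\subset K(p)+c\|p-p'\|\mathbb B$ for all $p,p'$ near $\hat p$, where $\mathbb B$ is the closed unit ball.

The two tacit conditions are as follows.

**(T1)** $f$ is continuous at $(\hat x,y,\hat p)$ for each $y\in K(\hat p)$.

**(T2)** $K$ is proto-differentiable at $(\hat p,\bar y)$ for each $\bar y\in\Omega$.

**Remark 2.1.** In [6], (T1) is used to pass to the limit in Eq. (6), before the limit point is known to be active. Condition (T2) is what [6, Remark 3.1] requires. That remark invokes proto-differentiability of $K$ at $(\hat p,\hat x)$, but the tangent vectors concerned are based at $(\hat p,\bar y)$ with $\bar y\in\Omega$.

The first proposition linearizes the equilibrium condition.

**Proposition 2.1.** *Assume (A1) and (A5), and let $\bar y\in\Omega$. Suppose that $x\in DS(\hat p,\hat x)(p)$ and $y\in DK(\hat p,\bar y)(p)$, and that $(p,x)$ and $(p,y)$ are realized along the same sequence $t_n\downarrow0$. Then*

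$$\nabla f(\hat x,\bar y,\hat p)(x,y,p)\notin-\operatorname{int}C.$$

**Proof.** Take $(p_n,x_n)\to(p,x)$ and $(p_n',y_n')\to(p,y)$ with

$$\hat x+t_nx_n\in S(\hat p+t_np_n),\qquad \bar y+t_ny_n'\in K(\hat p+t_np_n').$$

Since $K$ is Lipschitz, there are $y_n$ with $\bar y+t_ny_n\in K(\hat p+t_np_n)$ and $\|y_n-y_n'\|\le c\|p_n-p_n'\|\to0$. By the definition of $S$,

$$t_n^{-1}f(\hat x+t_nx_n,\bar y+t_ny_n,\hat p+t_np_n)\notin-\operatorname{int}C.$$

As $f(\hat x,\bar y,\hat p)=0$, the left-hand side tends to $\nabla f(\hat x,\bar y,\hat p)(x,y,p)$. The complement of $-\operatorname{int}C$ is closed, so the assertion follows. □

The second proposition shows that feasible points which follow a solution of the linearized problem are close to true solutions.

**Proposition 2.2.** *Assume (A1)–(A4) and (T1). Let $x\in L(p)$, $t_n\downarrow0$ and $(p_n,x_n)\to(p,x)$, with $\hat x+t_nx_n\in K(\hat p+t_np_n)$. Then*

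$$d\big(\hat x+t_nx_n,S(\hat p+t_np_n)\big)=o(t_n).$$

**Proof.** By (A3), choose $z_n\in V(\hat p+t_np_n,\hat x+t_nx_n)\cap(-\tilde C)$. By (A4), it suffices to show that $z_n/t_n\to0$. Suppose instead that $\|z_n\|\ge\varepsilon t_n$ along a subsequence, for some $\varepsilon>0$. We pass to subsequences without relabeling.

Since $z_n\ne0$, we have

$$z_n=f(\hat x+t_nx_n,\bar y_n,\hat p+t_np_n)\quad\text{for some }\bar y_n\in K(\hat p+t_np_n).$$

By compactness of $\operatorname{gph}K$, we may assume that $\bar y_n\to\bar y\in K(\hat p)$. By (T1), $f(\hat x,\bar y,\hat p)=\lim z_n\in-\tilde C$. This vector is not in $-\operatorname{int}C$, because $\hat x\in S(\hat p)$. Hence it is zero, that is, $\bar y\in\Omega$.

Put $r_n:=t_n+\|\bar y_n-\bar y\|\to0$. As $X$ is finite dimensional, we may assume that

$$\frac{t_n}{r_n}\to\tau\ge0,\qquad\frac{\bar y_n-\bar y}{r_n}\to y,\qquad\tau+\|y\|=1.$$

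The definition of $DK$ and the differentiability of $f$ give

$$y\in DK(\hat p,\bar y)(\tau p),\qquad z:=\lim\frac{z_n}{r_n}=\nabla f(\hat x,\bar y,\hat p)(\tau x,y,\tau p)\in-\tilde C.\tag{2}$$

If $\tau=0$, then $\|y\|=1$ and (2) contradicts (A2). If $\tau>0$, then $\|z\|\ge\varepsilon\tau>0$, so $z\in-\operatorname{int}C$. Dividing (2) by $\tau$, we get

$$y/\tau\in DK(\hat p,\bar y)(p),\qquad\nabla f(\hat x,\bar y,\hat p)(x,y/\tau,p)\in-\operatorname{int}C,$$

which contradicts $x\in L(p)$. □

**Remark 2.2.** The individual devices above are known. The Lipschitz adjustment in Proposition 2.1 is the usual link between proto- and semi-differentiability (see [8] and [6, Proposition 3.3]). Normalizing $\bar y_n-\bar y$ is standard (see [6, Proposition 3.2] and [3, Lemma 3.4]), and the cone $\tilde C$ comes from [5,6]. An error bound turns an $o(t)$ residual into a tangent vector in [6, Theorem 2.1] and in [10, Theorem 3.1], the latter being closest to our approach. The simplification lies in applying these devices only to the points $z_n\in-\tilde C$, which makes the calculus of $G$ and $V$ unnecessary.

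## 3. The derivative of the solution mapping for the PWVEP

We now combine the two propositions.

**Theorem 3.1.** *Assume (A1)–(A5) and (T1).*

(a) *One has $D^\flat S(\hat p,\hat x)(p)=L(p)$ for every $p\in\Lambda$.*

(b) *If (T2) also holds, then $S$ is semi-differentiable, and hence proto-differentiable, at $(\hat p,\hat x)$. Moreover, for every $p\in\Lambda$,*

$$DS(\hat p,\hat x)(p)=\{x\in DK(\hat p,\hat x)(p)\mid \nabla f(\hat x,\bar y,\hat p)(x,y,p)\notin-\operatorname{int}C,\ \forall\bar y\in\Omega,\ \forall y\in DK(\hat p,\bar y)(p)\}.$$

**Proof.** Let $x\in L(p)$, and let $t_n\downarrow0$ and $p_n\to p$ be arbitrary. Semi-differentiability of $K$ gives $x_n\to x$ with $\hat x+t_nx_n\in K(\hat p+t_np_n)$. By Proposition 2.2,

$$\text{there exist }x_n'\to x\text{ with }\hat x+t_nx_n'\in S(\hat p+t_np_n).\tag{3}$$

Together with $\operatorname{gph}S\subset\operatorname{gph}K$, this yields

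$$L(p)\subset D^\flat S(\hat p,\hat x)(p)\subset DS(\hat p,\hat x)(p)\subset DK(\hat p,\hat x)(p).$$

(a) Let $x\in D^\flat S(\hat p,\hat x)(p)$, $\bar y\in\Omega$ and $y\in DK(\hat p,\bar y)(p)$. The pair $(p,y)$ is realized along some sequence, and $(p,x)$ along every sequence. So Proposition 2.1 applies for all such $\bar y$ and $y$, and $x\in L(p)$.

(b) Let $x\in DS(\hat p,\hat x)(p)$, with $\bar y$ and $y$ as before. Now $(p,x)$ is realized along some sequence and, by (T2), $(p,y)$ along every sequence. Proposition 2.1 again gives $x\in L(p)$. Thus $DS(\hat p,\hat x)=L$, and (3) is then the semi-differentiability of $S$. □

**Remark 3.1.** We check that the printed hypotheses of [6, Theorem 3.1] imply (A1)–(A5).

1. Conditions (A1) and (A5) are assumed there, with $f$ continuously differentiable at the points in (A1).

2. Conditions (5) and (12) of [6] are
$$\ker\nabla_yf(\hat x,\bar y,\hat p)\cap DK(\hat p,\bar y)(0)=\{0\}\quad\text{for all }\bar y\in\Omega,$$
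$$\bigcup_{\bar y\in\Omega}\nabla_yf(\hat x,\bar y,\hat p)\big(DK(\hat p,\bar y)(0)\big)\cap(-C)=\{0\}.$$
For $y$ as in (A2), the second puts $y$ in the kernel, and the first then gives $y=0$.

3. The mapping $G$ is assumed $\tilde C$-minicomplete for a closed convex cone $\tilde C\subset\operatorname{int}C\cup\{0\}$. That is, $G(p,x)\subset V(p,x)+\tilde C$ near $(\hat p,\hat x)$; see also the comment after Example 3.3. Applying this to $0\in G(p,x)$ gives (A3).

4. Either (A4) or condition (i) of [6, Proposition 3.6] is assumed. For $(p,x)$ as in (A4), the latter gives $\|z\|\ge M\,d(x,S(p))$ for all $z\in V(p,x)\cap f(x,K(p),p)$, with a fixed $M>0$. If $0\in V(p,x)$, then $x\in S(p)$. Otherwise $V(p,x)\subset f(x,K(p),p)$. In both cases (A4) holds with $\mu=1/M$.

5. The remaining hypotheses are $\dim Z<\infty$ and $G(\hat p,\hat x)\cap(-C)=\{0\}$.

Hence Theorem 3.1(b) contains the theorem of [6] with its tacit conditions made explicit. We do not use item 5, the continuity of $\nabla f$, the convexity of $\tilde C$, or the domination of any point of $G(p,x)$ other than $0$.

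**Remark 3.2.** Instead of (T2), one could repair [6] by assuming what its Remark 3.1 asserts, namely that $G$ is proto-differentiable at $(\hat p,\hat x,0)$. With the printed hypotheses and (T1), the conclusion of Theorem 3.1(b) holds in this version too. Only the inclusion $DS(\hat p,\hat x)(p)\subset L(p)$ needs another argument.

Let $\hat x+t_nx_n\in S(\hat p+t_np_n)$ with $t_n\downarrow0$ and $(p_n,x_n)\to(p,x)$. Suppose that $z:=\nabla f(\hat x,\bar y,\hat p)(x,y,p)\in-\operatorname{int}C$ for some $\bar y\in\Omega$ and $y\in DK(\hat p,\bar y)(p)$. Differentiating $f$ along a sequence realizing $(p,y)$ shows that $z\in DG(\hat p,\hat x,0)(p,x)$. Since $z\neq0$ and $G$ is proto-differentiable, there are $(p_n',x_n')\to(p,x)$ and $\bar y_n\in K(\hat p+t_np_n')$ with

$$f(\hat x+t_nx_n',\bar y_n,\hat p+t_np_n')=t_nz+o(t_n).$$

By compactness and (T1), a subsequence of $\bar y_n$ tends to some $y^*\in\Omega$. Continuous differentiability makes $f$ Lipschitz near $(\hat x,y^*,\hat p)$. Use (A5) to move $\bar y_n$ by $o(t_n)$ into $K(\hat p+t_np_n)$, and replace $(p_n',x_n')$ by $(p_n,x_n)$. The value of $f$ changes by $o(t_n)$, so it lies in $-\operatorname{int}C$ for large $n$. This contradicts $\hat x+t_nx_n\in S(\hat p+t_np_n)$.

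The following examples show that none of (T2), (T1) and (A3) can be deleted from Theorem 3.1(b). The first two satisfy every printed hypothesis of [6, Theorem 3.1]. In all three, $X=\Lambda=\mathbb R$, $\hat p=\hat x=0$ and $K(p)=\emptyset$ for $|p|>1$. The formulas for $K$, $S$ and $V$ refer to $|p|\le1$.

**Example 3.1.** Let $Z=\mathbb R$ and $C=\tilde C=\mathbb R_+$. Put $\varphi(p):=p\sin(\ln|p|)$ for $p\neq0$ and $\varphi(0):=0$. This function is Lipschitz, and the cluster values of $\varphi(tp)/t$ as $t\downarrow0$ fill $[-|p|,|p|]$. Let

$$K(p):=[-2,2+\varphi(p)],\qquad f(x,y,p):=x-y+2.$$

Then $\Omega=\{2\}$, $G(0,0)=[0,4]$, and

$$S(p)=[\varphi(p),2+\varphi(p)],\qquad V(p,x)=\{\min(0,x-\varphi(p))\},\qquad DK(0,2)(p)=(-\infty,|p|].$$

The mapping $K$ is Lipschitz around $0$ with compact graph. It is semi-differentiable at $(0,0)$, which is an interior point of its graph. Since $\nabla_yf=-1$ and $DK(0,2)(0)=(-\infty,0]$, both conditions in item 2 of Remark 3.1 hold. Moreover, $G(p,x)\subset V(p,x)+\mathbb R_+$, and $d(x,S(p))=d(0,V(p,x))$ for $x\in K(p)$. Thus all the printed hypotheses hold, as does (T1). Nevertheless,

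$$DS(0,0)(p)=[-|p|,\infty),\qquad D^\flat S(0,0)(p)=L(p)=[|p|,\infty).$$

So without (T2), both the proto-differentiability of $S$ and the formula for $DS$ fail.

**Example 3.2.** Let $Z=\mathbb R$, $C=\tilde C=\mathbb R_+$, $K(p):=[-2,2]$ and

$$f(x,y,p):=\begin{cases}x&\text{if }y=-2\text{ and }x<0,\\ 2-y&\text{otherwise.}\end{cases}$$

Then $\Omega=\{2\}$, $f$ is affine near $(0,2,0)$, $G(0,0)=[0,4]$, and

$$S(p)=[0,2],\qquad V(p,x)=\{\min(0,x)\},\qquad DK(0,2)(p)=(-\infty,0].$$

The printed hypotheses are verified as in Example 3.1, and (T2) holds because $\operatorname{gph}K$ is a rectangle. However, $DS(0,0)(p)=[0,\infty)$, while $L(p)=\mathbb R$. So the formula fails without (T1).

**Example 3.3.** Let $Z=\mathbb R^2$ with the Euclidean norm, $C=\mathbb R^2_+$, $K(p):=[-2,2]$ and

$$f(x,y,p):=(x,-x^2)+(2-y)(1,1).$$

Then $\Omega=\{2\}$ and $S(p)=[0,2]$. For $x<0$ we have $V(p,x)=\{(x,-x^2)\}$, so (A4) holds with $\mu=1$. Also,

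$$\nabla f(0,2,0)(x,y,p)=(x-y,-y),\qquad DK(0,2)(p)=(-\infty,0].$$

Hence (T1), (T2) and all the hypotheses in Remark 3.1 other than item 3 hold. Again $DS(0,0)(p)=[0,\infty)$, while $L(p)=\mathbb R$. So the formula fails without (A3).

This example also fixes the meaning of $\tilde C$-minicompleteness in [6]. The weakly minimal points must be taken with respect to $C$, as in Remark 3.1. If they were taken with respect to $\tilde C$, the choice $\tilde C=\{0\}$ would make the assumption vacuous, and Example 3.3 would satisfy it.

## References

[1] N.L.H. Anh, Second-order sensitivity analysis for parametric equilibrium problems in set-valued optimization, RAIRO Oper. Res. 53 (2019) 1245–1260.

[2] J.P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[3] N.X.D. Bao, T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

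[4] N.X.D. Bao, P.Q. Khanh, N.M. Tung, Quasi-contingent derivatives and studies of higher-orders in nonsmooth optimization, J. Global Optim. 84 (2022) 205–228.

[5] H. Kuk, T. Tanino, M. Tanaka, Sensitivity analysis in vector optimization, J. Optim. Theory Appl. 89 (1996) 713–730.

[6] S.J. Li, M.H. Li, Sensitivity analysis of parametric weak vector equilibrium problems, J. Math. Anal. Appl. 380 (2011) 354–362.

[7] S.J. Li, H. Yan, G.Y. Chen, Differential and sensitivity properties of gap functions for vector variational inequalities, Math. Methods Oper. Res. 57 (2003) 377–391.

[8] R.T. Rockafellar, Proto-differentiability of set-valued mappings and its applications in optimization, Ann. Inst. H. Poincaré Anal. Non Linéaire 6 (1989) 449–482.

[9] T. Tanino, Sensitivity analysis in multiobjective optimization, J. Optim. Theory Appl. 56 (1988) 479–499.

[10] A. Uderzo, First-order approximation of strong vector equilibria with application to nondifferentiable constrained optimization, arXiv:2301.11071, 2023.
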